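# A Necessary and Sufficient Condition for Robust Prescribed-Time Stability of Lipschitz Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several systems are stabilized in a prescribed time $T$ by separate controllers, each brings its own time-varying gain, or blow-up function. Krishnamurthy, Khorrami, and Tzes proved convergence of the interconnection when its Lyapunov certificates obey linear inequalities with a diagonally stable matrix and the blow-up functions grow at least quadratically and at most polynomially in $\xi=T/(T-t)$. We extend their theorem to all globally Lipschitz couplings, which may be nonlinear, of either sign, and set-valued. Diagonal stability is replaced by the requirement that every choice of constant gains give convergence with finite overshoot under a common perturbation margin. The overshoot and the rate may depend arbitrarily on the gains. This condition is necessary and sufficient for robust prescribed-time convergence, with a bound linear in the initial state, under all blow-up functions for which the logarithm of the largest is negligible compared with the integral of the smallest. The growth restriction is sharp: under a quadratic lower bound, growth $e^{o(\xi)}$ is always admissible, while growth $e^{\sigma\xi}$ can destabilize for every $\sigma>0$. We also obtain an input-to-state estimate and apply the results to a saturated loop whose linearization is not diagonally stable.

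## I. Introduction

A prescribed-time controller drives the state to zero at a time $T$ that the designer selects in advance. The standard constructions, based on scaling the state [2] or the time [3], use gains that become unbounded as $t\to T$; see the survey [4]. In a decentralized design these gains differ between subsystems. Their ratios may be unbounded, and their order may change infinitely often.

Two lines of work bear on the stability of such an interconnection:

- *Lyapunov inequalities.* The closest result is Theorem 6 of Krishnamurthy, Khorrami, and Tzes [1]. It assumes certificates $V_i$ with
$$\dot V_i\le\varphi_i(t)\Big[-a_iV_i+\sum_{j\ne i}b_{ij}V_j\Big],\qquad i=1,\dots,N,\tag{1}$$
where $a_i,b_{ij}>0$. Convergence follows if the coefficient matrix $A$ satisfies $PA+A^\top P<0$ for a diagonal $P>0$ (diagonal stability), and each $\varphi_i$ lies between $p_0\xi^2$ and a polynomial in $\xi=T/(T-t)$. Nonlinear and time-varying dependence on the other certificates is proposed there as future work. Zuo, Li, and Zhu [5] give a prescribed-time small-gain criterion for two subsystems with disturbances.
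- *Constant and slowly varying gains.* Stability of a linear system under all constant diagonal gains is called D-stability [6]. Its block version [7] and Abed's robust version [8] are used for linear singular perturbations with several parameters. Linear switching systems with two time scales are studied in [9]. Dwell-time and total-variation arguments [10], [11] pass from constant to varying parameters, using estimates that are uniform over the frozen systems.

In this paper, we replace the bracket in (1) by an arbitrary globally Lipschitz set-valued map. We prove that robust stability under each constant gain implies prescribed-time convergence whenever
$$\log\max_i\varphi_i(t)=o\Big(\int_0^t\min_i\varphi_i\Big)$$
(Theorem 2). This contains Theorem 6 of [1]. The condition on the coupling is also necessary if convergence is to be robust and to have a bound linear in the initial state (Theorem 3). The symbol $o$ cannot be replaced by $O$ (Theorem 4).

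The main difficulty is that the gain ratios range over a noncompact set, while a nonlinear coupling may behave differently at every amplitude. We prove that overshoot bounds for the individual gains nevertheless imply a common bound, after an arbitrarily small loss of margin (Lemma 2). To our knowledge, this uniformity result is new. Its proof draws on the classical ideas of pseudo-orbits [12] and of counting crossings [13]. The subsequent freezing argument follows the pattern of [10], [11].

Section II gives the definitions, and Section III treats constant gains. The main theorems are in Section IV, followed by two examples in Section V and concluding remarks in Section VI.

## II. Preliminaries

Throughout, $\xi(t)=T/(T-t)$, so that $\int_0^t\xi^2=T(\xi(t)-1)$. The norm $|\cdot|$ is Euclidean, and $\mathbb B$ is the closed unit ball. Solutions are locally absolutely continuous and need not be maximal. We consider the interconnection
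$$\dot x_i=f_i(x_1,\dots,x_N,t),\qquad i=1,\dots,N.\tag{2}$$

**Definition 1.** Blow-Up Function [1]: A blow-up function is an increasing $C^1$ function $\varphi:[0,T)\to(0,\infty)$ such that $\varphi(t)$ and $\int_0^t\varphi$ tend to infinity as $t\to T$. It is polynomially bounded if it lies between two positive polynomials in $\xi$.

**Definition 2.** Prescribed-Time Convergence: A signal $q$ is prescribed-time exponentially convergent if $|q(t)|\le Ce^{-p\xi(t)}$ near $T$ for some $C,p>0$. A function $V_i(x_i,t)\ge0$ is a *certificate* if such convergence of $V_i$ along a trajectory implies $x_i(t)\to0$. These are the notions of [1]. A system with state $z$ is *prescribed-time convergent (PT-C) with a linear bound* if all its solutions satisfy $|z(t)|\le\beta(t)|z(0)|$, where $\beta$ is bounded and tends to zero as $t\to T$.

The interaction will be described by a signal $z=(z_1,\dots,z_N)\in\mathbb R^m$, with $z_i\in\mathbb R^{m_i}$. The block $z_i$ may be a state, a scaled state, or an upper bound for $V_i$.

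**Definition 3.** Coupling: A coupling $F$ assigns a nonempty compact set $F(z)\subset\mathbb R^m$ to each $z$, with $F(0)=\{0\}$ and $F(z)\subset F(y)+L|z-y|\mathbb B$ for some $L\ge1$ and all $z,y$. For $a\ge0$, we write
$$F_a(z)=F(z)+a|z|\mathbb B.$$

Set values allow uncertain terms with arbitrary time dependence. A *gain* is a matrix $D=\operatorname{diag}(d_1I_{m_1},\dots,d_NI_{m_N})$ with all $d_i>0$. We fix a nonempty set $\mathcal D$ of gains that is closed under multiplication by positive scalars. The main case is the set of all gains.

**Definition 4.** Robustly Stable Coupling: A coupling $F$ is robustly stable on $\mathcal D$ with margin $\epsilon>0$ if, for each $D\in\mathcal D$, the inclusion $\dot z\in DF_\epsilon(z)$ has these two properties:

- There is $M_D<\infty$ such that every solution satisfies $|z(t)|\le M_D|z(s)|$ for $s\le t$.
- Every solution on $[0,\infty)$ tends to zero.

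Global exponential stability of each inclusion, with constants depending on $D$, suffices. For linear $F$, the definition is a variant of strong block D-stability [8] that allows time-varying perturbations.

Put $K=2(L+\epsilon)$. If $a\le\epsilon$, every element of $F_a(z)$ has norm at most $K|z|/2$. By Grönwall's inequality, a solution of $\dot z\in DF_a(z)$ therefore vanishes identically or nowhere. Moreover, for $a\le\epsilon$ and $0\le\rho\le1/2$,
$$|y-z|\le\rho|z|\quad\Longrightarrow\quad F_a(z)\subset F_{a+K\rho}(y).\tag{3}$$
Indeed, $|z|\le(1+2\rho)|y|\le2|y|$, so $(L\rho+a)|z|\le(a+K\rho)|y|$.

## III. Uniform Estimates for Constant Gains

We begin with a combinatorial fact. The *rise* of an integer sequence $l_0,\dots,l_J$ is $l_J-l_0$, and its *drop* is $\max_{j\le j'}(l_j-l_{j'})$. A *run* is a subsequence of consecutive terms.

**Lemma 1.** Let $b,n_c$ be positive integers. Consider a family of finite integer sequences with unbounded rises. Suppose that in each sequence $l_{j+1}\le l_j+b$ and no value occurs more than $n_c$ times. Then some family of runs has unbounded rises and bounded drops.

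**Proof of Lemma 1:** Say that step $j$ crosses a half-integer $\lambda$ if $l_j<\lambda<l_{j+1}$. Each sequence crosses each $\lambda$ at most $bn_c$ times. Let $q$ be the least integer for which there are runs of unbounded rise that cross each $\lambda$ at most $q$ times. Replace each of these runs by a subrun of maximal rise. It then starts at its minimum and ends at its maximum.

Suppose that their drops are unbounded. Choose a run and $j<j'$ with $l_j-l_{j'}$ large. The part up to $j$ starts at or below $l_{j'}$ and reaches $l_j$. It therefore contains a subrun with values in $[l_{j'},l_j]$ and rise at least $l_j-l_{j'}-2b$. The part from $j'$ onward crosses every half-integer in this interval. Hence the subrun crosses each half-integer at most $q-1$ times, contradicting the choice of $q$. ■

**Lemma 2.** Let $F$ be robustly stable on $\mathcal D$ with margin $\epsilon$, and let $0\le a<\epsilon$. There is $M_0\ge1$ such that, for every $D\in\mathcal D$, every solution of $\dot z\in DF_a(z)$ satisfies $|z(t)|\le M_0|z(s)|$ for $s\le t$.

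**Proof of Lemma 2:** Call a nonzero solution of $\dot z\in DF_a(z)$ on an interval $[s,t]$, with $D\in\mathcal D$, a *climb* of height $|z(t)|/|z(s)|$. Suppose that the heights are unbounded. We will construct solutions of $\dot y\in DF_\epsilon(y)$ with unbounded overshoot for a single $D\in\mathcal D$.

There are finitely many orderings of $d_1,\dots,d_N$. After relabeling, we may consider only climbs with $d_1\ge\dots\ge d_N$. The symbols $z_{\le k}$ and $z_{>k}$ denote the projections onto the indicated blocks.

*Step 1: the slowest relevant subsystem.* Let $k\in\{0,\dots,N\}$ be the least index for which there are climbs $z^n$ with heights tending to infinity and
$$\delta_n:=\max_t\frac{|z^n_{>k}(t)|}{|z^n(t)|}\to0.$$
The index $N$ qualifies and $0$ does not. By minimality, there are $H\ge2$ and $\eta\in(0,1)$ such that every climb of height at least $H$ has a time at which $|z_{>k-1}|\ge2\eta|z|$. Discard finitely many $n$ so that $\delta_n\le\eta$.

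Call a time *marked* if $|z_k|\ge\eta|z|$ at that time. The marked times form a closed set, and every piece of $z^n$ of height at least $H$ contains one.

*Step 2: cutting into segments.* Write $z=z^n$, and let $t_0$ be its first marked time. Given $t_j$, let $t_{j+1}$ be the first later marked time at which
$$|z_k(t_{j+1})-z_k(t_j)|\ge|z_k(t_j)|/2.$$
Uniform continuity and $\min|z|>0$ show that this process stops. Call the restriction of $z$ to $[t_j,t_{j+1}]$ a *segment*. With $B=2H/\eta$, a segment from $p$ to $q$ satisfies
$$|p_k|\ge\eta|p|,\qquad |q_k-p_k|\ge\tfrac12|p_k|,\qquad \frac{\min\{|p|,|q|\}}{B}\le|z|\le B|p|.\tag{4}$$

To check the last two bounds, note that $\eta|p|/2\le|z|\le3|p|/(2\eta)$ at every marked time in $[t_j,t_{j+1})$. Across an interval with no interior marked time, $|z|$ grows by a factor of at most $H$. Comparison with the preceding marked time gives the upper bound, and comparison with the following one gives the lower bound.

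The upper bound also holds after the last time $t_J$, with $p=z(t_J)$. Also, $|z(t_0)|$ is at most $H$ times the initial norm. Thus $|z(t_J)|/|z(t_0)|\to\infty$ as $n\to\infty$.

*Step 3: removing loops and large drops.* Fix
$$\theta=\frac{\eta(\epsilon-a)}{6K}.$$
Partition $\{1\le|p|<2\}$ into $n_c$ sets of diameter at most $\theta$. Their dilates by $2^l$, for $l\in\mathbb Z$, are the *cells of level* $l$. Regard each segment as a directed edge from the cell of its starting point to the cell of its endpoint. The segments of $z^n$ form a walk. Erasing loops gives a path through distinct cells with the same first and last cells.

The level sequences of these paths satisfy the hypotheses of Lemma 1, since (4) bounds their upward steps. After passing to a subsequence, we obtain subpaths $\mathcal C_n$ whose rises tend to infinity and whose drops are at most a constant $R$. By (4), a segment of $\mathcal C_n$ starting at level $l$ satisfies
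$$2^l/B'\le|z|\le B'2^l,\qquad B'=2^{R+1}B.\tag{5}$$

*Step 4: passing to one gain.* On $B'\mathbb B$, the maps $F^l(p)=2^{-l}F(2^lp)$ are $L$-Lipschitz in the Hausdorff metric. Their values lie in the compact metric space of nonempty compact subsets of $LB'\mathbb B$. By the Arzelà–Ascoli theorem, $\mathbb Z$ splits into finitely many classes such that maps $F^l$ in the same class are uniformly within $\theta/B'$ of one another on $B'\mathbb B$.

The *type* of a segment starting at level $l$ consists of the class of $l$ together with its initial and final cells, both dilated by $2^{-l}$. Only finitely many types occur. Passing to a subsequence, we may assume that all $\mathcal C_n$ contain the same set of types. Fix $n_*$ in this subsequence with
$$2^{R+3}n_cB'\delta_{n_*}\le\theta,\tag{6}$$
and let $D$ be the gain of $z^{n_*}$.

Now take any $n$ in the subsequence. For each segment of $\mathcal C_n$, starting at level $l$, choose a segment of $\mathcal C_{n_*}$ of the same type, starting at level $l'$. Replace the former by $2^{l-l'}$ times the latter. The replacement $\zeta$ joins the same two cells, obeys (4) and (5), and satisfies $|\zeta_{>k}|\le\delta_{n_*}|\zeta|$. Since
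$$2^lF^{l'}(2^{-l}\zeta)\subset F(\zeta)+(2^l\theta/B')\mathbb B\subset F_\theta(\zeta),$$
it solves $\dot\zeta\in DF_{a+\theta}(\zeta)$.

*Step 5: joining the segments.* Concatenate the replacements in time. At a junction of level $l$, let $q$ be the endpoint of one segment and $p$ the starting point of the next. The jump $e=q-p$ satisfies
$$|e|\le\theta|p|,\qquad |e_{>k}|\le2^{l+2}\delta_{n_*}.$$
We correct its two projections separately.

Let the new segment start at time $s$, and let $s'$ be its first time with $|\zeta_k-p_k|=|p_k|/2$. On $[s,s']$ we have $|\zeta|\ge\eta|p|/2$. Since $|\dot\zeta_k|\le d_kK|\zeta|/2$, we also have
$$d_k\int_s^{s'}|\zeta|\ge\eta|p|/K.$$
On $[s,s']$, add $\chi(t)e_{\le k}$ to $\zeta$, where $\chi(t)=\int_t^{s'}|\zeta|\big/\int_s^{s'}|\zeta|$. Because $d_i\ge d_k$ for $i\le k$,
$$|\chi e_{\le k}|\le\frac{2\theta}{\eta}|\zeta|,\qquad |D^{-1}\dot\chi\,e_{\le k}|\le\frac{K\theta}{\eta}|\zeta|.$$

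Next, add the constant $e_{>k}$ at all times after the junction. On a segment starting at level $l$, the junctions already passed have levels at most $l+R$, with at most $n_c$ at each level. By (5) and (6), the accumulated constants have norm at most
$$n_c\sum_{j\le l+R}2^{j+2}\delta_{n_*}\le\theta|\zeta|.$$

The corrected curve $y$ has no jumps and is absolutely continuous. It satisfies $|y-\zeta|\le(3\theta/\eta)|\zeta|$, where $3\theta/\eta\le1/4$. By (3),
$$\dot y\in DF_{a+\theta+K\theta/\eta}(\zeta)\subset DF_{a+5K\theta/\eta}(y)\subset DF_\epsilon(y).$$
The ratio of its final norm to its initial norm tends to infinity with the rise of $\mathcal C_n$. Since $D$ is fixed, this contradicts $M_D<\infty$. ■

A uniform bound on the overshoot yields a uniform decay time.

**Lemma 3.** Under the hypotheses of Lemma 2, there is a positive integer $H_0$ with the following property. If $D\in\mathcal D$ and $\min_i d_i=1$, then every solution of $\dot z\in DF_a(z)$ on $[0,H_0]$ satisfies $|z(t)|\le|z(0)|/2$ at some time.

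**Proof of Lemma 3:** Put $\rho=(\epsilon-a)/(K+1)$, and partition $M_0\mathbb B$ into $H_0$ sets of diameter at most $\rho/2$. Suppose that $r=|z(0)|>0$ and $|z|>r/2$ throughout. By Lemma 2, there are integers $0\le j<j'\le H_0$ for which $z(j)/r$ and $z(j')/r$ lie in the same set. Thus $e=z(j')-z(j)$ satisfies $|e|\le\rho|z(t)|$ throughout.

On $[j,j']$, define
$$y(t)=z(t)-\frac{t-j}{j'-j}\,e.$$
Then $y(j')=y(j)\ne0$. Since $\|D^{-1}\|=1$, (3) gives $\dot y\in DF_{a+\rho}(z)\subset DF_\epsilon(y)$. The periodic extension of $y$ is a solution that does not tend to zero, a contradiction. ■

The following standard small-gain argument is useful for verifying Definition 4. We write $\|\cdot\|_t$ for the norm of $L^2(0,t)$.

**Lemma 4.** Let $F$ be a single-valued coupling. Suppose that there is $\gamma>0$ such that, for each $D\in\mathcal D$ and some constant $C_D$, all solutions of $\dot z=D(F(z)+w)$ satisfy
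$$\|z\|_t\le\gamma\|w\|_t+C_D|z(0)|.\tag{7}$$
Then $F$ is robustly stable on $\mathcal D$ with any margin $\epsilon<1/\gamma$. If $F(z)=Az$ and $PA+A^\top P\le-2I$ for a diagonal $P>0$, then (7) holds for all gains with $\gamma=\|P\|$.

**Proof of Lemma 4:** If $|w|\le\epsilon|z|$, then $\|z\|_t\le C_D|z(0)|/(1-\epsilon\gamma)$. The derivative of $|z|^2$ is at most $K\|D\||z|^2$ in absolute value. Hence the overshoot is finite. On $[0,\infty)$, the integrable function $|z|^2$ has a limit, which must be zero.

For the last assertion, $W=z^\top PD^{-1}z$ satisfies $\dot W\le-|z|^2+\|P\|^2|w|^2$. Integration gives (7). ■

## IV. Feedback Interconnections with Different Blow-Up Functions

Let $\Phi(t)=\operatorname{diag}(\varphi_i(t)I_{m_i})$, $\underline\varphi=\min_i\varphi_i$, and $\overline\varphi=\max_i\varphi_i$. In place of (1), we consider
$$\dot z=\Phi(t)(v+u)+h,\qquad v(t)\in F_{\epsilon'}(z(t)),\qquad |h(t)|\le\ell(t)|z(t)|.\tag{8}$$
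All signals are measurable, and $\ell\ge0$ is locally integrable on $[0,T)$. The signal $u$ is an external input, and $h$ collects interactions that are not multiplied by the gains. Define
$$\tau(s,t)=\int_s^t\underline\varphi,\qquad 
\Gamma(s,t)=\int_s^t\Big(\ell+\max_{i,j}\Big|\frac{\dot\varphi_i}{\varphi_i}-\frac{\dot\varphi_j}{\varphi_j}\Big|\Big).$$

We first prove an estimate that needs no monotonicity or growth assumption.

**Theorem 1.** Let $F$ be robustly stable on $\mathcal D$ with margin $\epsilon$, and let $0\le\epsilon'<\epsilon$. There are $M,c,\kappa>0$ such that, for all positive $C^1$ functions $\varphi_i$ with $\Phi(t)\in\mathcal D$ and all $\ell$ and $u$, every solution of (8) satisfies
$$|z(t)|\le M\max\Big\{E(0,t)|z(0)|,\ \operatorname*{ess\,sup}_{0\le s\le t}E(s,t)|u(s)|\Big\},\tag{9}$$
where $E(s,t)=e^{\kappa\Gamma(s,t)-c\tau(s,t)}$.

**Proof of Theorem 1:** Choose $\epsilon'<\epsilon''<a<\epsilon$, and take $M_0,H_0$ from Lemmas 2 and 3. Fix $\delta>0$ with
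$$16M_0\delta\le1,\qquad K\delta(1+4M_0)\le a-\epsilon''.$$

Assume first that $u=0$, that $v\in F_{\epsilon''}(z)$, and that $\Gamma(s,t)\le\delta$. By Grönwall's inequality, we may suppose that $z$ never vanishes. The gain $D=\Phi(s)/\underline\varphi(s)$ belongs to $\mathcal D$ and has $\min_i d_i=1$. Since $\log(\varphi_i/\underline\varphi)=\max_j\log(\varphi_i/\varphi_j)$, on $[s,t]$ we have
$$\Phi/\underline\varphi=D(I+\Delta),\qquad\|\Delta\|\le e^\delta-1\le2\delta.$$

Take $s'\in[s,t]$ and put $r=|z(s')|$. Let $[s',t']\subset[s,t]$ be the maximal interval starting at $s'$ on which $3r/4\le|z|\le3M_0r$. On this interval, $y=z-\int_{s'}^{\,\cdot}h$ satisfies
$$|y-z|\le3M_0\delta r\le\min\{3r/16,\ 4M_0\delta|z|\}.$$
Using $\tau$ as time and applying (3), we obtain
$$\frac{dy}{d\tau}=D(v+\Delta v)\in DF_{\epsilon''+K\delta}(z)\subset DF_a(y).$$

Lemma 2 gives $|z|\le2M_0r$. Thus the interval ends either at $t$ or with $|z(t')|=3r/4$. Lemma 3 gives $\tau(s',t')<H_0$, since otherwise $|z|\le r/2+3r/16<3r/4$ at some time in the interval.

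Start at $s$ and repeat this construction. It reaches $t$ in finitely many steps because $\min_{[s,t]}|z|>0$. If it takes $j+1$ steps, then $\tau(s,t)<(j+1)H_0$ and $|z(t)|\le2M_0(3/4)^j|z(s)|$. Hence
$$|z(t)|\le3M_0e^{-c\tau(s,t)}|z(s)|,\qquad c=\frac{\log(4/3)}{H_0}.$$
A general interval splits into at most $1+\Gamma(s,t)/\delta$ intervals with $\Gamma\le\delta$. With $\kappa=\delta^{-1}\log(3M_0)$, it follows that
$$|z(t)|\le3M_0E(s,t)|z(s)|.\tag{10}$$

Finally, consider (8) with an input. Let $U$ be the essential supremum in (9), which we may assume finite. Let $s_0$ be the last $s\in[0,t]$ with $(\epsilon''-\epsilon')E(s,t)|z(s)|\le U$, or $0$ if there is none. Almost everywhere on $(s_0,t]$ we have $v+u\in F_{\epsilon''}(z)$. Applying (10) on $[s_0,t]$ proves (9). ■

Our main result follows.

**Theorem 2.** Let $F$ be robustly stable on $\mathcal D$ with margin $\epsilon$, and let $0\le\epsilon'<\epsilon$. Let $\varphi_1,\dots,\varphi_N$ be blow-up functions with $\Phi(t)\in\mathcal D$ and
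$$\log\overline\varphi(t)+\int_0^t\ell=o\big(\tau(0,t)\big)\qquad(t\to T).\tag{11}$$

(a) With $u=0$, system (8) is PT-C with the linear bound $|z(t)|\le Ce^{-c\tau(0,t)/2}|z(0)|$.

(b) Suppose also that $\underline\varphi\ge p_0\xi^2$ for some $p_0>0$. Consider a trajectory of (2) on $[0,T)$ along which certificates satisfy $V_i\le|z_i|$, where $z$ solves (8) with $u=0$. Then every $V_i$ is prescribed-time exponentially convergent, and $x(t)\to0$ as $t\to T$.

(c) If $\ell+\sum_i\dot\varphi_i/\varphi_i=o(\underline\varphi)$ as $t\to T$, then (8) is prescribed-time input-to-state stable:
$$|z(t)|\le C\max\Big\{e^{-c\tau(0,t)/2}|z(0)|,\ \operatorname*{ess\,sup}_{0\le s\le t}|u(s)|\Big\}.$$

**Proof of Theorem 2:** Every $\dot\varphi_i$ is nonnegative, so
$$\Gamma(s,t)\le\int_s^t\ell+\sum_i\log\frac{\varphi_i(t)}{\varphi_i(s)}.$$
Thus (11) gives $\Gamma(0,t)=o(\tau(0,t))$. It also forces $\tau(0,t)\to\infty$, because $\overline\varphi\to\infty$. Part (a) now follows from (9).

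In (b), $\tau(0,t)\ge p_0T(\xi(t)-1)$, so (a) and Definition 2 give the conclusion. In (c), there is a constant $C'$ with $\kappa\Gamma(s,t)\le c\tau(s,t)/2+C'$ for all $s\le t$, and (9) applies again. ■

**Remark 1:** To recover Theorem 6 of [1], let $z$ solve $\dot z=\Phi Az$ with $z(0)=V(0)$. The off-diagonal entries of $A$ are nonnegative, so the comparison principle gives $0\le V_i\le z_i$. Lemma 4 gives robust stability. Condition (11) holds because $\log\overline\varphi=O(\log\xi)$ and $\tau(0,t)\ge p_0T(\xi-1)$.

For the one-sided inequalities (1) themselves, our condition on $A$ coincides with that of [1], since a Hurwitz matrix with this sign pattern is diagonally stable [14]. In that case a weighted maximum of the $V_i$, as in [15], even gives convergence without an upper bound on the gains. Theorem 2 requires no such order structure. Theorem 4 shows that a growth restriction is then unavoidable.

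**Remark 2:** Suppose that $\int_0^t\ell=O(\log\xi)$. Then (11) holds whenever $p_0\xi^2\le\varphi_i\le e^{o(\xi)}$. It also holds for polynomially bounded functions with $\varphi_i/\xi\to\infty$. This allowance for $\ell$ covers unscaled interactions with any linear growth constant. It also covers the terms $\pm(\dot\mu_i/\mu_i)z_i$ produced by scaling states with polynomially bounded blow-up functions $\mu_i$.

We next show that the hypothesis on the coupling is exact.

**Theorem 3.** For a coupling $F$, the following are equivalent.

(i) $F$ is robustly stable on $\mathcal D$ with some margin $\epsilon>0$.

(ii) For some $\epsilon>0$, the inclusion $\dot z\in\Phi(t)F_\epsilon(z)$ is PT-C with a linear bound for every choice of blow-up functions with $\Phi(t)\in\mathcal D$ and $\log\overline\varphi(t)=o(\tau(0,t))$.

(iii) For some $\epsilon>0$, the same holds for every choice of polynomially bounded blow-up functions with $\Phi(t)\in\mathcal D$ and $\inf_t\underline\varphi/\xi^2>0$.

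The supremum of the admissible $\epsilon$ is the same in all three statements.

**Proof of Theorem 3:** By Theorem 2(a), (i) implies (ii) with any smaller margin. The functions in (iii) are among those in (ii), so (ii) implies (iii).

Assume (iii), fix $D\in\mathcal D$, and take $\Phi=\xi^2D$. The time change $s=T(\xi-1)$ maps $[0,T)$ onto $[0,\infty)$ and gives $dz/ds\in DF_\epsilon(z)$. This inclusion is autonomous, so the linear bound yields both properties of Definition 4 with the same $\epsilon$. ■

Both ranges in Remark 2 are sharp, even for two scalar systems with a diagonally stable coupling.

**Theorem 4.** Let $A=\begin{bmatrix}-1&2\\-2&-1\end{bmatrix}$, so that $A+A^\top=-2I$. The system $\dot z=\Phi(t)Az$ has an unbounded solution for suitable blow-up functions of each of the following kinds.

(a) $c_1\xi\le\varphi_i\le c_2\xi$ for some $c_1,c_2>0$. In particular, $\log\overline\varphi=O(\tau(0,t))$.

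(b) $c_1\xi^2\le\varphi_i\le c_2e^{\sigma\xi}$, where $\sigma>0$ is arbitrary and $c_1,c_2>0$ may depend on $\sigma$.

**Proof of Theorem 4:** Apply the diagonal entries $(1,0)$ for time $S/2$, followed by $(0,1)$ for time $S/2$. As $S\to\infty$, the transition matrix tends to
$$\begin{bmatrix}1&0\\-2&0\end{bmatrix}\begin{bmatrix}0&2\\0&1\end{bmatrix}=\begin{bmatrix}0&2\\0&-4\end{bmatrix}.$$
Fix a large $S$ and approximate these entries in $L^1$. We obtain smooth positive $S$-periodic functions $d_1,d_2$, equal to $1$ near $0$, whose transition matrix $Y$ over one period has spectral radius greater than $3$. Choose $\lambda>0$ so that both functions $e^{\lambda s}d_i(s)$ have positive derivatives.

Given $t_0$ and $g_0>0$, define a *burst* by
$$\dot s=g_0e^{\lambda s},\qquad s(t_0)=0,\qquad \varphi_i=g_0e^{\lambda s}d_i(s).$$
A burst of $n$ periods lasts less than $1/(\lambda g_0)$. It raises both functions from $g_0$ to $g_0e^{\lambda nS}$, and its transition matrix is $Y^n$, of norm at least $e^n$.

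For (a), use an unending burst with $t_0=0$ and $g_0=1/(\lambda T)$. Then $e^{\lambda s}=\xi$, so $\varphi_i=\xi d_i(s)/(\lambda T)$. The transition matrices are unbounded, and hence so is some solution.

For (b), put $p=\sigma/(8\lambda ST)$, and let $X(t)$ be the transition matrix from time $0$. Suppose that the functions have been constructed up to a time $t'$ at which both equal $g'\ge p\xi(t')^2$. Initially, $t'=0$ and $g'=p$. Continue both by
$$g(t)=g'+5p\big(\xi(t)^2-\xi(t')^2\big)\ge p\xi(t)^2.$$
The matrix $e^{As}$ is $e^{-s}$ times a rotation, and $\int_{t'}^tg=5pT\xi(t)+O(1)$. For $t_0$ sufficiently close to $T$, with $\xi_0=\xi(t_0)$, we therefore have
$$\|X(t_0)^{-1}\|<e^{6pT\xi_0},\qquad 4p\xi_0^2\le g(t_0)\le6p\xi_0^2,\qquad \frac1{\lambda g(t_0)}\le\frac{T-t_0}2.$$

Insert a burst of $n=\lceil7pT\xi_0\rceil$ periods with $g_0=g(t_0)$. During this burst $\xi\le2\xi_0$. For $t_0$ close enough to $T$, it follows that
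$$p\xi^2\le\varphi_i\le6p\xi_0^2e^{\lambda nS}\le e^{\sigma\xi}.$$
At the end of the burst, $\|X\|\ge\|Y^n\|/\|X(t_0)^{-1}\|\ge e^{pT\xi_0}$.

To make the functions $C^1$, round the corners by changing $g$ just after $t'$ and just before $t_0$, preserving monotonicity and the endpoint values. On sufficiently short intervals, this changes $g$ by a factor of at most two and preserves the strict bound on $\|X(t_0)^{-1}\|$.

Repeat the construction with the times $t_0$ tending to $T$. Between bursts, $\varphi_i\le2(g'+5p\xi^2)$ with $g'\le\max\{p,e^{\sigma\xi}\}$. Thus the bounds in (b) hold throughout, and some column of $X$ is unbounded. ■

## V. Illustrative Examples

### A. Example 1: A Loop with Saturation

Consider
$$\begin{aligned}
\dot x_1&=\varphi_1(t)\,[-x_1+\psi(x_2)]+h_1(x,t),\\
\dot x_2&=\varphi_2(t)\,[-x_2-3x_3]+h_2(x,t),\\
\dot x_3&=\varphi_3(t)\,[-3x_1+3x_2-x_3]+h_3(x,t).
\end{aligned}\tag{12}$$
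Here $|h|\le\ell_0|x|$ for an arbitrary constant $\ell_0$. The function $\psi$ is nondecreasing and $k$-Lipschitz, with $\psi(0)=0$ and $0<k<10/9$. We show that (12) is PT-C with a linear bound for all blow-up functions satisfying (11). One admissible choice is $\varphi_1=\xi^{3/2}$, $\varphi_2=\xi^4$, $\varphi_3=\xi^2e^{\xi^{1/3}}$. The constant $10/9$ is optimal, since $\psi(s)=10s/9$ and $h=0$ give nonzero equilibria.

It suffices to verify (7) for the coupling given by the brackets. We use a Zames–Falb multiplier [16]. Fix a gain, and rescale time so that $d_2d_3=1$; this does not affect $\gamma$. With $\psi$ removed, Lemma 4 applies with $P=\operatorname{diag}(18,2,2)$. Writing $p=\psi(x_2)$, we obtain
$$\|x\|_t\le18(\|p\|_t+\|w\|_t)+C_D|x(0)|.\tag{13}$$
Also $x_2=Gp+y_0$, where $\|y_0\|_t\le18\|w\|_t+C_D|x(0)|$ and
$$G(s)=\frac{9}{(1+s/d_1)(s^2+bs+10)},\qquad b=\frac1{d_2}+\frac1{d_3}\ge2.$$

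Let $Z(s)=(s+3)/(s+1)$. For $\omega\ge0$, we have $Z(\mathrm i\omega)=(1-\mathrm i\nu)\operatorname{Re}Z(\mathrm i\omega)$, where $\operatorname{Re}Z\ge1$ and $\nu=2\omega/(3+\omega^2)\le1/\sqrt3$. Write $G(\mathrm i\omega)=|G|e^{-\mathrm i\alpha}$, where $0\le\alpha<3\pi/2$ and $|G|\le3/2$. We claim that
$$\operatorname{Re}[(1-\mathrm i\nu)G]=|G|(\cos\alpha-\nu\sin\alpha)\le9/10.$$
If $\alpha\ge\pi/2$, the left side is at most $\sqrt3/2$. If $\alpha<\pi/2$ and the left side is positive, replace $G$ by $9/(s^2+2s+10)$. This can only increase $|G|$ and decrease $\alpha$, and it gives the upper bound
$$\frac{9(10-\omega^2-2\omega\nu)}{100-16\omega^2+\omega^4}.$$
This is at most $9/10$, because $(6-\omega^2)(3+\omega^2)\le40$. Consequently,
$$\operatorname{Re}[(1/k-G)Z]\ge\delta:=1/k-9/10>0.$$

Both $p$ and $g=x_2-p/k$ are nondecreasing functions of $x_2$ that vanish at zero. Extend them by zero outside $[0,t]$. The Zames–Falb inequality states that $\int g(r)p(r-s)\,dr\le\int gp$ for every shift $s$. (The positive parts of $g$ and $p$ have nested superlevel sets, as do the negative parts, and the mixed terms are nonpositive.)

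The signal $v=Z^{-1}p$ is $p$ minus its convolution with the causal kernel $2e^{-3s}$, whose integral is $2/3$. Hence $\int_0^tgv\ge0$. Since $g=y_0-(1/k-G)Zv$, Parseval's identity and causality give
$$0\le\|y_0\|_t\|v\|_t-\delta\|v\|_t^2.$$
Thus $\|p\|_t\le3\|v\|_t\le3\|y_0\|_t/\delta$. Together with (13), this proves (7) with $\gamma$ independent of $D$. Lemma 4 and Theorem 2(a) give the claimed convergence.

For comparison, take $\psi=\tanh$. The bounds on $V_i=|x_i|$ lead to a matrix in (1) with the unstable principal block $\begin{bmatrix}-1&3\\3&-1\end{bmatrix}$. Diagonal stability fails even when the signs are retained. To see this, let $A$ be the Jacobian of the coupling at zero, and define $X$ by
$$A=\begin{bmatrix}-1&1&0\\0&-1&-3\\-3&3&-1\end{bmatrix},\qquad X=\begin{bmatrix}6&6&-5\\6&9&-3\\-5&-3&6\end{bmatrix}.$$
The leading minors of $X$ are $6,18,9$, so $X>0$. The diagonal of $AX$ is zero. Therefore $\operatorname{tr}[(PA+A^\top P)X]=0$ for every diagonal $P$, which excludes $PA+A^\top P<0$. This is the dual test of [17].

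### B. Example 2: The Need for a Margin

Exponential stability under every constant gain does not suffice without a margin. Let
$$A=\begin{bmatrix}0&1&0\\-1&0&1\\0&-1&-1\end{bmatrix}.$$
The characteristic polynomial of $DA$ is $s^3+d_3s^2+d_2(d_1+d_3)s+d_1d_2d_3$, which is Hurwitz for every gain.

Take $\varphi_1=\varphi_2=\xi^4$ and $\varphi_3=\xi^2$. With $\nu=\xi^{-2}$, the system is $\dot z=\xi^4A_\nu z$, where $A_\nu=\operatorname{diag}(1,1,\nu)A$. At $\nu=0$ the eigenvalues $\mathrm i,-\mathrm i,0$ are simple. Hence $A_\nu=Q(\nu)\Lambda(\nu)Q(\nu)^{-1}$ near zero, with $Q$ smooth and $\Lambda$ diagonal. Implicit differentiation gives $\lambda_1(\nu)=\mathrm i+\mathrm i\nu/2+O(\nu^2)$, so $\xi^4\operatorname{Re}\lambda_1$ is bounded.

Put $y=Q^{-1}z$. All eigenvalues have nonpositive real parts, and $\dot\nu$ is bounded. Near $T$, we therefore have
$$\frac{d}{dt}|y|\le C|y|,\qquad \frac{d}{dt}|y_1|\ge-C|y|.$$
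If $y(t_0)=(1,0,0)^\top$ with $t_0$ close to $T$, then $|y_1|\ge1/2$ on $[t_0,T)$. The real or the imaginary part of $z$ is then a real solution that does not tend to zero.

## VI. Conclusion

For globally Lipschitz couplings, robust prescribed-time convergence with a linear bound under all polynomially bounded, at least quadratic blow-up functions is equivalent to robust stability under each constant gain. The same condition covers all blow-up functions satisfying (11), and the $o$ in (11) cannot be weakened to $O$. A designer may therefore analyze the constant gains separately, with unrelated Lyapunov functions or multipliers, provided that the margin is common to all of them.

Lemma 2 is proved by contradiction and gives no numerical value for the constants in (9). Computable bounds for particular classes of couplings, and an extension to couplings of superlinear growth, remain to be found.

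## References

[1] P. Krishnamurthy, F. Khorrami, and A. Tzes, "Prescribed-time stability properties of interconnected systems," arXiv:2405.00224, 2024.

[2] Y. Song, Y. Wang, J. Holloway, and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[3] P. Krishnamurthy, F. Khorrami, and M. Krstić, "A dynamic high-gain design for prescribed-time regulation of nonlinear systems," *Automatica*, vol. 115, 2020.

[4] Y. Song, H. Ye, and F. L. Lewis, "Prescribed-time control and its latest developments," *IEEE Trans. Syst., Man, Cybern.: Syst.*, vol. 53, 2023.

[5] G. Zuo, M. Li, and L. Zhu, "Small-gain theorem based distributed prescribed-time convex optimization for networked Euler-Lagrange systems," arXiv:2407.19496, 2024.

[6] O. Y. Kushel, "Unifying matrix stability concepts with a view to applications," *SIAM Rev.*, vol. 61, 2019.

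[7] H. K. Khalil and P. V. Kokotović, "D-stability and multi-parameter singular perturbation," *SIAM J. Control Optim.*, vol. 17, 1979.

[8] E. H. Abed, "Strong D-stability," *Syst. Control Lett.*, vol. 7, 1986.

[9] Y. Chitour, I. Haidar, P. Mason, and M. Sigalotti, "Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems," arXiv:2205.07699, 2022.

[10] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE Conf. Decision and Control*, 1999.

[11] X. Gao, D. Liberzon, J. Liu, and T. Başar, "Unified stability criteria for slowly time-varying and switched linear systems," *Automatica*, vol. 96, 2018.

[12] C. Conley, *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[13] F. C. Hennie, "One-tape, off-line Turing machine computations," *Inform. Control*, vol. 8, 1965.

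[14] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[15] S. N. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions," *SIAM J. Control Optim.*, vol. 48, 2010.

[16] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[17] G. P. Barker, A. Berman, and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear Multilinear Algebra*, vol. 5, 1978.
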